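# On the optimal rate of boundary estimation in inverse first-exit problems for Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boundary is to be estimated from $n$ independent first-exit times, censored at a fixed horizon. For Brownian motion, Gür and Pötzelberger observed that the formal $\sqrt n$-limit of their estimator has infinite variance. We show that this divergence is the borderline case of an integral test. Let $X$ be a known integrable Lévy process whose characteristic exponent has real part of order $|\xi|^\alpha$ at infinity, with $1<\alpha\le2$. For Hölder boundaries of order at least one we determine the minimax rate at every positive time. It depends on $X$ only through $\rho(t)=P(X(t)>0)$, and it equals $n^{-1/2}$ if and only if
$$\int_0^1\exp\Big(-\int_t^1\frac{2\rho(s)-1}{s}\,ds\Big)\frac{dt}{t}<\infty .$$
If $\int_0^1|\rho(t)-\rho_0|\,dt/t<\infty$ for a constant $\rho_0$, we also determine the uniform minimax rate on intervals away from the origin. On such intervals the almost sure rate $o(\sqrt{\log n/n})$ is attainable for all smooth boundaries exactly when $\rho_0>1/2$. In particular it is not attainable for Brownian motion, for which it had been stated.

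**Keywords** Inverse first-passage times · Lévy process · Minimax lower bound · Sparre Andersen identity

## 1 Introduction

First-exit times serve as models for defaults, for neuronal spikes and for decisions. In these applications the times are recorded, while the threshold that produced them is not. The underlying process often has jumps, especially in credit risk. We ask how accurately the threshold can be recovered, and which feature of the process decides this.

Let $(X(t))_{t\ge0}$ be a real Lévy process with known law and $\mathbb E e^{i\xi X(t)}=e^{-t\psi(\xi)}$. Throughout we assume
$$\mathbb E|X(1)|<\infty,\qquad \operatorname{Re}\psi(\xi)\asymp|\xi|^\alpha\ \text{ as }|\xi|\to\infty,\ \text{ for some }\alpha\in(1,2].\tag{A}$$
This covers all integrable Lévy processes with a Gaussian component, and the stable and tempered stable processes of index greater than one. For a boundary $b$ with $b(0)>0$ put
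$$\tau=\inf\{t>0\mid X(t)\ge b(t)\}.$$
We normalize the horizon to $1$ and observe $n$ independent copies of $\tau\wedge1$, whose law is denoted by $P_b$.

The inverse problem asks for $b$ when the law of $\tau$ is given. For existence and uniqueness see Anulova (1980), Chen et al. (2011), Ekström and Janson (2016) and, for Lévy processes, Klump and Savov (2025). Approximation schemes are studied by Zucca and Sacerdote (2009) and Potiron (2021). Davis and Pistorius (2015) solve a time-changed variant for Lévy processes.

The statistical problem was treated by Gür and Pötzelberger (2020) for Brownian motion. They insert the empirical distribution into a Volterra equation. Their Theorem 1 states that the resulting estimator has uniform error $o(\sqrt{\log n/n})$ almost surely, for every continuously differentiable $b$ with $b(0)>0$. They also note that, for constant $b$, a limit of $\sqrt n(\hat b_n-b)$ would solve an Abel equation. Its variance would contain the term
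$$\int_0^t\frac{f(s)}{t-s}\,ds=\infty,\tag{1}$$
where $f$ is the density of $\tau$. We have found no published lower bound for this problem, and no published estimation rate for processes with jumps.

We show that (1) is an obstruction for all estimators, and we identify the processes for which it disappears. Fix $\beta\ge1$ and $L>1$, and let $d=\lceil\beta\rceil-1$. Let $\|b\|_{C^\beta}$ be the sum of $\|b\|_\infty,\dots,\|b^{(d)}\|_\infty$ and the $(\beta-d)$-Hölder constant of $b^{(d)}$ on $[0,1]$. The parameter set is
$$\mathcal B=\{b\mid \|b\|_{C^\beta}\le L,\ b(0)\ge1/L\}.$$
It is convex, and its members are $L$-Lipschitz. Define
$$\rho(t)=P(X(t)>0),\qquad \Lambda(t)=\exp\Big(-\int_t^1\rho(s)\frac{ds}s\Big),\qquad v(\ell)=\int_\ell^1\frac{\Lambda(t)^2}{t^2}\,dt .$$
Let $\ell_n\in(0,1)$ be the solution of $n\ell^{2\beta}=v(\ell)$. We prove that the minimax rate over $\mathcal B$ at each time $t\in(0,1]$ is
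$$r_n=\ell_n^\beta=\sqrt{v(\ell_n)/n}.\tag{2}$$
Thus the rate is $n^{-1/2}$ if and only if $v(0+)<\infty$, which is the test in the abstract. For Brownian motion $v(\ell)=\int_\ell^1dt/t$, and this is the divergence in (1).

Suppose in addition that, for some constant $\rho_0$,
$$\int_0^1|\rho(t)-\rho_0|\,\frac{dt}t<\infty.\tag{B}$$
Then $\Lambda(t)\asymp t^{\rho_0}$. In this case we also find the minimax rate $\bar r_n$ for the uniform error on a fixed interval $K=[T_0,T_1]$, $0<T_0<T_1\le1$.

| | order of $r_n$ | $\bar r_n$ |
|---|---|---|
| $\rho_0>1/2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\rho_0=1/2$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/2}\log n$ |
| $\rho_0<1/2$ | $n^{-\beta/(2\beta+1-2\rho_0)}$ | $(\log n/n)^{\beta/(2\beta+1-2\rho_0)}$ |

The lower bounds are local. They imply that Theorem 1 of Gür and Pötzelberger (2020) cannot hold as stated.

Several ideas are borrowed. Derivatives of crossing probabilities with respect to the boundary were studied for diffusions by Borovkov and Downes (2010), Liang and Borovkov (2024) and Liang (2026). The formula we use is a discrete form of the decomposition at the maximum, see Chaumont (2013). Our estimates for straight boundaries are uniform versions of local estimates of the kind proved by Vatutin and Wachtel (2009) and Doney (2012), and use the same identities. The insensitivity of survival exponents to slowly moving boundaries is studied by Aurzada and Kramm (2016). The rate $\sqrt{\log n/n}$ is familiar from the Abel inversion in Wicksell's problem (Groeneboom and Jongbloed 1995). The main new steps are a global stability inequality for the nonlinear inverse problem (Proposition 1) and a matching information bound (Proposition 2).

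Section 2 contains the estimates for crossing probabilities. In Sect. 3 we construct an estimator and prove the upper bounds. Section 4 gives the lower bounds, the result on almost sure rates, and examples.

## 2 Crossing probabilities

Constants $c,C>0$ may depend on $X,\beta,L,K$ and on auxiliary parameters that are declared fixed. They never depend on $n$, on a mesh size or on $b\in\mathcal B$. Put $\gamma=1-1/\alpha$. Lemmas 1–3 hold, with the same proofs and uniform constants, for all processes $\pm X(t)+\mu t$ with $|\mu|\le L$. A superscript $\mu$ refers to $X(t)+\mu t$.

**Lemma 1** *$X(t)$ has a strictly positive density $p_t(x)$, which is jointly continuous and smooth in $x$. There is $c_0\in(0,1/4]$ such that for $0<t\le1$,*
$$\|p_t\|_\infty+\|p_t'\|_1\le Ct^{-1/\alpha},\qquad \mathbb E|X(t)|\le Ct^{1/\alpha},$$
$$\mathbb E(X(t)^2\wedge1)\le Ct,\qquad c_0\le\rho(t)\le1-c_0 .$$

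*Proof* Let $\sigma^2$ be the Gaussian variance and $\nu$ the Lévy measure. For $r\le1$,
$$\frac{\sigma^2}{r^2}+\int\Big(1\wedge\frac{x^2}{r^2}\Big)\nu(dx)\le Cr\int_0^{1/r}\operatorname{Re}\psi(\xi)\,d\xi\le Cr^{-\alpha}.$$
Dyadic summation and integrability give $\int_{|x|>r}|x|\,\nu(dx)\le Cr^{1-\alpha}$. Hence $|\psi'(\xi)|\le C(1+|\xi|)^{\alpha-1}$.

Fourier inversion yields $p_t$, its regularity and the bound on $\|p_t\|_\infty$. By Plancherel's theorem, $\|p_t'\|_2^2\le Ct^{-3/\alpha}$ and $\|xp_t'\|_2^2\le Ct^{-1/\alpha}$. The Cauchy–Schwarz inequality on $\{|x|\le t^{1/\alpha}\}$ and on its complement bounds $\|p_t'\|_1$.

Since $\alpha>1$, the paths have unbounded variation, so $X(t)$ has support $\mathbb R$ (Sato 1999, Theorem 24.10). Thus $\{p_{t/2}>0\}$ is open and dense, and $p_t=p_{t/2}*p_{t/2}>0$ everywhere.

Splitting the jumps at size $r\le1$ gives $X(t)=t\,\mathbb EX(1)+X_1+X_2$, with $\mathbb EX_1^2\le Ctr^{2-\alpha}$ and $\mathbb E|X_2|\le Ctr^{1-\alpha}$. The choices $r=t^{1/\alpha}$ and $r=1$ give the two moment bounds. The density bound implies $\mathbb E|X(t)|\ge ct^{1/\alpha}$. So for $\lambda\ge1$, small $t$ and $r=\lambda t^{1/\alpha}$,
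$$ct^{1/\alpha}\le\mathbb EX(t)^+\le Ct+C\lambda^{1-\alpha}t^{1/\alpha}+C\lambda t^{1/\alpha}\rho(t)^{1/2}.$$
A large fixed $\lambda$ gives $\rho(t)\ge c$ for small $t$. For the other $t\le1$ use positivity and continuity of the density. The same argument applies to $-X$. □

We work on a grid. Let $N$ be a large power of $2$, and put $\delta=1/N$, $t_m=m\delta$ and $S_m=X(t_m)$. Define
$$Q_m(dx)=P(S_1,\dots,S_m>0,\ S_m\in dx),\qquad u_m=Q_m(\mathbb R),\qquad a_m=P(S_1,\dots,S_m<0).$$
Here $Q_0$ is the unit mass at $0$ and $u_0=a_0=1$. Put $U_m=\sum_{i<m}u_i$ and $A_m=\sum_{i<m}a_i$. We use two classical identities (Spitzer 1956; Feller 1971, Chaps. XII and XVIII):
$$\sum_{m\ge0}z^mQ_m=\exp_*\Big(\sum_{k\ge1}\frac{z^k}k\,P(S_k\in\cdot\,,\ S_k>0)\Big),\qquad \mathbb E\max_{0\le i\le m}S_i=\sum_{k=1}^m\frac{\mathbb ES_k^+}k .\tag{3}$$
Here $|z|<1$ and $\exp_*$ is the convolution exponential. Taking total masses gives Sparre Andersen's formula $\sum u_mz^m=\exp\sum\rho(t_k)z^k/k$. Multiplying it by the same formula for $-X$ gives
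$$\sum_{i=0}^ma_iu_{m-i}=1\quad(m\ge0),\qquad\text{hence}\qquad m\le A_mU_m\le2m.\tag{4}$$

**Lemma 2** *Fix $\theta\in(0,1]$ and put $e_k^{(\theta)}=t_k^\theta/k$ for $k\ge1$. For $1\le i\le m\le N$ the following statements hold, and likewise with $a,A$ in place of $u,U$.*

1. *$c_0U_m\le mu_m\le U_m$, $\ U_i\le C(i/m)^{c_0}U_m$ and $u_{\lfloor m/2\rfloor}\le Cu_m$.*
2. *$\sum_{k=1}^me_k^{(\theta)}u_{m-k}\le Ct_m^\theta u_m$.*
3. *$|u_m^\mu-u_m|\le Ct_m^\gamma\min(u_m,u_m^\mu)$. In particular $u_m^\mu\asymp u_m$.*

*Proof* 1. Differentiating Sparre Andersen's formula gives $mu_m=\sum_{k=1}^m\rho(t_k)u_{m-k}$, which proves the first claim. It follows that $U_{m+1}/U_m\ge1+c_0/m$, which proves the second. The third follows from $(l+1)u_l\le U_m$ for $l<m$.

2\. For $k\le m/2$ use $u_{m-k}\le Cu_m$ and $\sum_{k\le m}e^{(\theta)}_k\le Ct_m^\theta$. For $k>m/2$ use $e_k^{(\theta)}\le2t_m^\theta/m$ and $U_m\le Cmu_m$.

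3\. We have $u^\mu=u*\exp_*(e)$ with $e_k=(\rho^\mu(t_k)-\rho(t_k))/k$. By the density bound, $|e_k|\le Ce^{(\gamma)}_k$, so $\sum_{k\le N}|e_k|\le C$. In an $r$-fold convolution evaluated at $m$, one of the $r$ indices is at least $m/r$. Hence $|e^{*r}_m|\le r^2C^re_m^{(\gamma)}$, and $|\exp_*(e)_m|\le Ce_m^{(\gamma)}$ for $m\ge1$. Now apply part 2, and then exchange the roles of the two processes. □

Next we consider straight boundaries. For $m\ge1$ and $x>0$ let $Q_m(x)$ be the continuous density of $Q_m$. By time reversal, it is also the density at $x$ of $S_m$ on the event $\{S_1,\dots,S_{m-1}<x\}$. For real $x$ put
$$\pi_m(x)=P(S_1,\dots,S_{m-1}<x\le S_m).$$

**Lemma 3** *Fix $\eta\in(0,1)$. For large $N$ and $1\le m\le N$:*

1. *$\sup_x\pi_m(x)\le C/m$, $\ a_{m-1}-a_m\le Ca_m/m$ and $u_{m-1}-u_m\le Cu_m/m$.*
2. *If $x\ge\eta$, then $Q_m(x)\le Ct_m^\gamma u_m$ and $\pi_m(x)\le C\delta$.*
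3. *If $t_m\ge\eta$ and $\eta\le x\le1/\eta$, then $Q_m(x)\ge cu_N$ and $\pi_m(x)\ge c\delta$.*

*Proof* Let $l=\lfloor m/2\rfloor$.

1\. By (3),
$$\int_0^\infty\pi_m(x)\,dx=\mathbb ES_m^+/m\le Ct_m^{1/\alpha}/m.\tag{5}$$
For $m\ge2$ the Markov property gives $\pi_m(x)\le\int_{-\infty}^xp_{t_l}(y)\pi_{m-l}(x-y)\,dy\le C/m$. Moreover $a_{m-1}-a_m\le a_l\sup\pi_{m-l}\le Ca_m/m$. For $u$, replace $X$ by $-X$.

2\. For $x_i\ge0$ and $\tilde x_i=x_i\wedge1$ we have $(1\wedge\sum x_i)^2\le\sum\tilde x_i^2+\sum_{i\ne j}\tilde x_i\tilde x_j$. Apply this to each convolution power in (3). Lemmas 1 and 2 give
$$\int(x\wedge1)^2Q_m(dx)\le C(e^{(1)}*u)_m+C(e^{(1/2)}*e^{(1/2)}*u)_m\le Ct_mu_m.\tag{6}$$
For $z\ge\eta/2$ we also have
$$p_t(z)\le2\|p_{t/2}\|_\infty\,P(|X(t/2)|\ge\eta/4)\le Ct^\gamma .$$
In the inequality $Q_m(x)\le\int Q_l(dy)\,p_{t_{m-l}}(x-y)$, use this bound for $y<\eta/2$. For $y\ge\eta/2$ use (6) and the bound on $\|p_t\|_\infty$. This gives $Q_m(x)\le Ct_m^\gamma u_m$.

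Let $\zeta=\min\{k\mid S_k>0\}$. Splitting at the maximum of $S_0,\dots,S_{m-1}$ gives, for $x>0$,
$$\pi_m(x)=\sum_{i<m}\int_{[0,x)}Q_i(dy)\,P(\zeta=m-i,\ S_\zeta\ge x-y).\tag{7}$$
The part with $y\le x/2$ is at most $P(S_m-S_{m-1}\ge x/2)\le C\delta$. By the bound just proved, the remaining part is at most
$$Ct_m^\gamma\sum_{i<m}u_i\,\mathbb E(S_\zeta;\ \zeta=m-i).$$
Integrating (7) over $x$ shows that this sum equals the integral in (5). So the remaining part is at most $Ct_m/m=C\delta$.

3\. Differentiating (3) in $z$ gives
$$mQ_m(x)=\sum_{i<m}\int_{[0,x)}Q_i(dy)\,p_{t_{m-i}}(x-y).$$
By (6) there is a fixed $\epsilon\in(0,\eta/2]$ such that $Q_i([0,\eta))\ge u_i/2\ge u_N/2$ whenever $t_i\le\epsilon$. Keep only these $i$ and $y<\eta$. The density in the integrand is then bounded below, and $Q_m(x)\ge cu_N$ follows.

Use this bound, with $\eta/2$ for $\eta$, in the terms of (7) with $i\ge m/2$ and $x-y\le\eta/2$. We obtain
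$$\pi_m(x)\ge cu_N\,\mathbb E(S_\zeta\wedge\tfrac\eta2;\ \zeta\le l).$$
The maximum of $S_0,\dots,S_l$ is a sum of ladder heights, and $i$ is a ladder epoch with probability $u_i$. Therefore
$$c\le\mathbb E\big(\tfrac\eta2\wedge\max_{i\le l}S_i\big)\le U_l\,\mathbb E(S_\zeta\wedge\tfrac\eta2;\ \zeta\le l).$$
Thus $\pi_m(x)\ge cu_N/U_N\ge c\delta$. □

Now let $b\in\mathcal B$ and $b_j=b(t_j)$. Let $\tau^\delta$ be the first $t_j\le1$ with $S_j\ge b_j$, and $\tau^\delta=\infty$ if there is none. Since $P(X(t)>Lt)\ge c_0$, Blumenthal's law and the strong Markov property show that, on $\{\tau<1\}$, $X$ exceeds $b$ at times arbitrarily soon after $\tau$. By right continuity,
$$\tau^\delta\wedge1\to\tau\wedge1\quad\text{a.s. as }\delta\to0.\tag{8}$$

Put $G_k=P(\tau^\delta>t_k)$ and $f_k=G_{k-1}-G_k$. Let $q_j$ be the density at $b_j$ of $S_j$ on $\{\tau^\delta\ge t_j\}$, and let
$$a_{j,m}=P(S_i<b_{j+i}-b_j,\ 1\le i\le m).$$
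The probability $G_k$ is the integral of $\prod_{i\le k} p_\delta(y_i-y_{i-1})$, $y_0=0$, over $\{y_i<b_i,\ 1\le i\le k\}$. It is therefore continuously differentiable in $(b_1,\dots,b_k)$, and
$$\partial G_k/\partial b_j=q_j\,a_{j,k-j},\qquad 1\le j\le k.\tag{9}$$

**Lemma 4** *For large $N$:*

1. *$|a_{j,m}-a_m|\le Ct_m^\gamma a_m$ and $0\le a_{j,m-1}-a_{j,m}\le Ca_m/m$ for $1\le m\le N-j$.*
2. *$q_j\le Cu_j$ and $f_j\le C\delta$ for $1\le j\le N$.*
3. *$G_N\ge c$. If $t_j\ge T_0/2$, then $q_j\ge cu_N$ and $f_j\ge c\delta$.*
4. *If $i=\lfloor NT_0/4\rfloor$ and $t_k\ge T_0/2$, then $\big|\sum_{i<j\le k}\partial f_k/\partial b_j\big|\le C\delta$.*

*Proof* Raising the boundary before $t_k$, with $b_k$ fixed, increases $q_k$ and $f_k$. We may therefore compare $b$ with the lines $b_k\pm L(t_k-t)$. Let $\phi_{i,k}(y)$ be the probability that the walk, started from $y$ at time $t_i$, has its first subsequent exit at $t_k$. The upper line gives
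$$\phi_{i,k}(y)\le\sup_x\pi^L_{k-i}(x)\le C/(k-i).\tag{10}$$

1\. We have $a_m^L\le a_{j,m}\le a_m^{-L}$, so Lemma 2 gives the first bound. For the second, use $a_{j,m-1}-a_{j,m}\le a_{j,l}\sup\phi_{j+l,j+m}$ with $l=\lfloor m/2\rfloor$.

2\. With $x=b_j+Lt_j\ge1/L$ we have $q_j\le Q_j^L(x)$ and $f_j\le\pi_j^L(x)$. Apply Lemmas 3 and 2.

3\. Let $t_i\ge T_0/5$. If $\max_{l\le i}S_l^L<1/L$, then $\tau^\delta>t_i$. Split $S^L$ at its maximum, and let $\check Q$ refer to the walk $-S^L$. On this event the density of $S_i^L$ at $y\in[-2L-3,-1]$ is at least
$$\sum_{i/3\le l\le2i/3}\int_{1/(2L)}^{1/L}Q_l^L(z)\,\check Q_{i-l}(z-y)\,dz\ge cNu_Na_N\ge c,$$
by Lemmas 2 and 3 and (4). Hence, on $\{\tau^\delta>t_i\}$, the density of $S_i$ is at least $c$ on $[-2L-3,-2L-2]$. The choice $i=N$ gives $G_N\ge c$.

Now take $i=\lfloor j/2\rfloor$, restart the walk from a point $y$ of this interval, and compare with the lower line. With $x=b_j-Lt_{j-i}-y\in[2,3L+3]$, the contributions to $q_j$ and $f_j$ are at least $Q^{-L}_{j-i}(x)\ge cu_N$ and $\pi_{j-i}^{-L}(x)\ge c\delta$. Integrate over $y$.

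4\. The density of $S_i$ on $\{\tau^\delta\ge t_i\}$ is
$$p_{t_i}(y)-\mathbb E\big(p_{t_i-\tau^\delta}(y-X(\tau^\delta));\ \tau^\delta<t_i\big).$$
By Lemma 1 and part 2, its derivative has $L^1$-norm at most $C+C\delta\sum_{1\le l<i}t_{i-l}^{-1/\alpha}\le C$. Its restriction $\tilde p$ to $y<b_i$ therefore has total variation at most $C$. Adding $\theta$ to $b_{i+1},\dots,b_k$ turns $f_k$ into $\int\tilde p(y+\theta)\phi_{i,k}(y)\,dy$. By (10), this is $C\delta$-Lipschitz in $\theta$. □

By part 2 and (8), $\tau$ has a density bounded by $C$ on $[0,1)$.

## 3 Empirical estimator

The estimator is based on the renewal function $U$ of the ladder time process of $X$ (Bertoin 1996, Chap. VI). It vanishes on $(-\infty,0)$ and is determined by
$$\int_{[0,\infty)} e^{-\lambda t}\,dU(t)=\exp\int_0^\infty(e^{-\lambda t}-e^{-t})\rho(t)\frac{dt}t,\qquad\lambda>0.\tag{11}$$
Its discrete counterpart is $U^\delta(t)=Z^{-1}\sum_{0\le t_m\le t}u_m$, where $Z=\sum_{m\ge0}u_me^{-t_m}$. Since $u_m$ decreases, $Z\asymp U_N\asymp Nu_N$. By Lemma 2, $Z\to\infty$ as $\delta\to0$.

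**Lemma 5** *$U$ is continuous, $U(0)=0$, $U$ is concave on $[0,\infty)$, and $U\asymp\Lambda$ on $(0,1]$. As $\delta\to0$, $U^\delta\to U$ uniformly on $(-\infty,1]$.*

*Proof* By Sparre Andersen's formula, the logarithm of the Laplace transform of $dU^\delta$ is a Riemann sum for the integral in (11). So $U^\delta\to U$ at continuity points. The linear interpolation of $U^\delta$ on $[0,\infty)$ is concave and differs from $U^\delta$ by at most $1/Z$. Hence $U$ is concave and continuous on $(0,\infty)$.

Since $\int_0^\infty|e^{-s}-1_{\{s<1\}}|\,ds/s<\infty$, the right side of (11) at $\lambda=1/t$ is of order $\Lambda(t)\le t^{c_0}$. Thus $U(0+)=0$. By concavity the left side is of order $U(t)$. Uniform convergence follows from monotonicity. □

For $t\in[0,1]$ put
$$H_b(t)=\mathbb E_b\,U(t-\tau),\qquad\hat H_n(t)=\frac1n\sum_{i=1}^nU(t-\tau_i).$$
Censored observations contribute zero. For Brownian motion $U(t)=2\sqrt{t/\pi}$, and this is, up to a constant, the Abel transform in Eq. (12) of Gür and Pötzelberger (2020).

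Let $\ell=2^{-J}$, $I_i=((i-1)\ell,i\ell]$ and $\kappa=c_0\gamma/2$. For a bounded function $Y$ on $[0,1]$ define
$$\omega_i(Y)=\frac1\ell\sup_{s,t\in\bar I_i}|Y(t)-Y(s)|,\qquad\Theta_m=\ell^\kappa(m+1)^{\kappa-1},$$
$$[Y]_i=\omega_i(Y)+\sum_{i'\le i}\Theta_{i-i'}\,\omega_{i'}(Y).$$
Each $[\,\cdot\,]_i$ is a seminorm, and $\sum_{m<1/\ell}\Theta_m\le C$.

**Proposition 1** *For all sufficiently small $\ell$, all $b,\tilde b\in\mathcal B$ and all $I_i$ that meet $K$,*
$$\sup_{I_i}|\tilde b-b|\le C\big(\ell^\beta+[H_b-H_{\tilde b}]_i\big).$$

*Proof* We linearize exactly, invert the main term by (4), and control the remainder by a Gronwall argument.

*Linearization.* Let $h=\tilde b-b$ and $h_j=h(t_j)$. Put $\bar q_j=\int_0^1q_j(b+\theta h)\,d\theta>0$ and $g_j=\bar q_jh_j$. By (9),
$$D_k:=G_k(\tilde b)-G_k(b)=\sum_{j=1}^kg_j\,(a_{k-j}+R_{j,k-j}),$$
where $R_{j,m}$ is a weighted average over $\theta$ of $a_{j,m}(b+\theta h)-a_m$, with weights that do not depend on $m$. By Lemmas 3 and 4,
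$$R_{j,0}=0,\qquad|R_{j,m}|\le Ct_m^\gamma a_m,\qquad|R_{j,m}-R_{j,m-1}|\le Ca_m/m .$$
Identity (4) gives
$$y_k:=\sum_{l=1}^ku_{k-l}(D_l-D_{l-1})=g_k+\sum_{j<k}g_jM_{j,k-j},\tag{12}$$
with $M_{j,m}=\sum_{l=1}^mu_{m-l}(R_{j,l}-R_{j,l-1})$. Furthermore $y_1+\dots+y_k=ZY^\delta(t_k)$, where
$$Y^\delta(t)=\mathbb E_bU^\delta(t-\tau^\delta)-\mathbb E_{\tilde b}U^\delta(t-\tau^\delta).$$
By (8) and Lemma 5, $Y^\delta\to H_b-H_{\tilde b}$ uniformly on $[0,1]$.

*The remainder.* Let $0\le r\le m/2$ be an integer. Recall that $a_mU_m\le2$ and $u_mA_m\le2$. The terms of $M_{j,m}$ with $l>m-r$ contribute at most $Ca_mU_r/m\le C(r/m)^{c_0}/m$. By summation by parts, the other terms add up to
$$u_rR_{j,m-r}+\sum_{l=1}^{m-r-1}(u_{m-l}-u_{m-l-1})R_{j,l}.$$
By Lemma 3, the terms with $l<m/2$ contribute at most $Ct_m^\gamma A_mu_m/m\le Ct_m^\gamma/m$. In the rest, the differences of $u$ telescope, and the contribution is at most $Ct_m^\gamma a_mu_r\le Ct_m^\gamma/(r+1)$. The choice $r=\lfloor mt_m^{\gamma/2}/2\rfloor$ yields
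$$|M_{j,m}|\le Ct_m^\kappa/m.\tag{13}$$

*Averaging.* Put
$$x_i=\frac1{\ell Z}\sum_{t_j\in I_i}|g_j|,\qquad B_i=\frac1{\ell Z}\sum_{t_j\in I_i}\bar q_j .$$
On $I_i$ the function $h$ is within $C\ell^\beta$ of a polynomial of degree at most $d$. Divide the grid points of $I_i$ into at most $d+1$ consecutive blocks on which this polynomial does not change sign. On each block,
$$\sum|g_j|\le\Big|\sum g_j\Big|+C\ell^\beta\sum\bar q_j .$$
By (13), $\sum_{k>j,\ t_k\in I_i}|M_{j,k-j}|\le C\Theta_{i-i'}$ for $t_j\in I_{i'}$. Summing (12) over each block therefore gives, for $1\le i\le1/\ell$,
$$x_i\le Cz_i+C_1(\Theta*x)_i,\qquad z_i=\omega_i(Y^\delta)+\ell^\beta B_i.\tag{14}$$

*Iteration.* For a large fixed $\lambda$ and all small $\ell$,
$$C_1\sum_{m\ge0}\Theta_me^{-\lambda m\ell}\le C_1\big(\ell^\kappa+\Gamma(\kappa)\lambda^{-\kappa}\big)\le\tfrac12 .$$
Hence $\sum_{m<1/\ell}(C_1\Theta)_m^{*r}\le e^\lambda2^{-r}$. As in Lemma 2, one index in an $r$-fold convolution is at least $m/r$. So $(C_1\Theta)^{*r}_m\le Cr^22^{-r}\Theta_m$ for $m<1/\ell$. Iterating (14) gives $x\le C(z+\Theta*z)$.

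By Lemma 4, $\bar q_j\le Cu_j\le CZ/j$. Thus $\ell\sum_{i'}B_{i'}\le CU_N/Z\le C$, and $B_{i'}\le C$ if $I_{i'}\subset[T_0/4,1]$. Let $I_i$ meet $K$. For the remaining $i'$ we have $\Theta_{i-i'}\le C\ell$. Consequently $B_i+(\Theta*B)_i\le C$, and
$$x_i\le C(\ell^\beta+[Y^\delta]_i).$$
On $I_i$ we have $\bar q_j\ge cu_N\ge cZ\delta$. Letting $\delta\to0$ we obtain
$$\frac1\ell\int_{I_i}|h|\le C(\ell^\beta+[H_b-H_{\tilde b}]_i).$$
Finally, $\sup_{I_i}|h|\le C(\ell^\beta+\ell^{-1}\int_{I_i}|h|)$, since all norms on polynomials of degree at most $d$ are equivalent. □

We can now define the estimator. Fix a sequence in $\mathcal B$ whose transforms are uniformly dense in $\{H_b\mid b\in\mathcal B\}$. For each $i$ let $\tilde b_i$ be its first member with
$$[\hat H_n-H_{\tilde b_i}]_i\le\inf_{b\in\mathcal B}[\hat H_n-H_b]_i+\ell^\beta,$$
and put $\hat b_n=\tilde b_i$ on $I_i$.

It is convenient to write
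$$w_j=2^j\Lambda(2^{-j})^2,\qquad V_J=w_0+\dots+w_J .$$
By Lemma 1,
$$(s/t)^{1-c_0}\le\Lambda(s)/\Lambda(t)\le(s/t)^{c_0},\qquad0<s\le t\le1.\tag{15}$$
It follows that $V_J\asymp v(2^{-J})$ for $J\ge1$, and that
$$V_j\le C2^{(1-2c_0)(j-J)}V_J,\qquad j\ge J.\tag{16}$$

**Theorem 1** *Assume (A).*

1. *If $\ell^\beta\asymp r_n$, then $\sup_{b\in\mathcal B}\sup_{t\in K}\mathbb E_b|\hat b_n(t)-b(t)|^2\le Cr_n^2$.*
2. *If (B) holds and $\ell^\beta\asymp\bar r_n$, then $\sup_{b\in\mathcal B}\mathbb E_b\sup_K|\hat b_n-b|^4\le C\bar r_n^4$ for $n\ge2$.*

*Proof* Since $|\hat b_n|\le L$, we may assume that $n$ is large. Let $Y_n=\hat H_n-H_b$. Proposition 1 and the triangle inequality give
$$\sup_{I_i}|\hat b_n-b|\le C(\ell^\beta+[Y_n]_i)$$
for all $I_i$ that meet $K$. It suffices to show that $\max_i\|\omega_i(Y_n)\|_{L^2}\le Cr_n$ in part 1, and that $\|\max_i\omega_i(Y_n)\|_{L^4}\le C\bar r_n$ in part 2.

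Let $x=2^{-j}$ and $\Delta_x(s)=U(s+x)-U(s)$. By concavity, $0\le\Delta_x\le U(x)$, and $\Delta_x(s)\le xU(s)/s$ for $s>0$. Therefore
$$\int_{-\infty}^1\Delta_x(s)^2\,ds\le2xU(x)^2+Cx^2v(x)\le Cx^2V_j .$$
Recall that $\tau$ has a bounded density. An increment of $Y_n$ over an interval of length $x$ is thus an average of centered i.i.d. variables, which are bounded by $U(x)$ and have variance at most $Cx^2V_j$. Since $Y_n$ is continuous,
$$\omega_i(Y_n)\le2^{J+1}\sum_{j\ge J}\max|Y_n(t)-Y_n(s)|,\tag{17}$$
where the maximum is over the dyadic intervals $[s,t]\subset\bar I_i$ of length $2^{-j}$.

1\. Bound each squared maximum by the sum of its $2^{j-J}$ terms. By (16),
$$\|\omega_i(Y_n)\|_{L^2}\le C\sum_{j\ge J}2^{-(j-J)/2}\sqrt{V_j/n}\le C\sqrt{V_J/n}\le Cr_n .$$

2\. We use the maximal form of Bernstein's inequality (van der Vaart and Wellner 1996, Lemmas 2.2.9 and 2.2.10). Consider $m$ averages of $n$ centered i.i.d. variables, bounded by $B$ and with variance at most $s^2$. The largest of their absolute values has $L^4$-norm at most
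$$C\big(s\sqrt{\log(2m)/n}+B\log(2m)/n\big).$$

Let $\rho_0\le1/2$. Then $V_J\asymp J$ if $\rho_0=1/2$, and $V_J\asymp2^{(1-2\rho_0)J}$ otherwise. So
$$J\asymp\log n,\qquad JV_J/n\asymp\bar r_n^2,\qquad J2^J\le Cn.\tag{18}$$
Apply the maximal inequality in (17) to all $2^j$ dyadic intervals of level $j$. By (15), (16) and (18),
$$\|\max_i\omega_i(Y_n)\|_{L^4}\le C\sqrt{JV_J/n}+CJ2^J\Lambda(2^{-J})/n\le C\bar r_n .$$
In the last step we used $J2^J\Lambda(2^{-J})/n=\sqrt{Jw_J/n}\,\sqrt{J2^J/n}$.

Let $\rho_0>1/2$. Here we use second differences. Let $d_j$ be the maximum of
$$\big|Y_n(\tfrac{s+t}2)-\tfrac12Y_n(s)-\tfrac12Y_n(t)\big|$$
over the dyadic intervals $[s,t]$ of length $2^{-j}$. In the Faber–Schauder expansion of $Y_n$, the part of level $j$ is bounded by $d_j$ and has Lipschitz constant at most $2^{j+1}d_j$. Hence
$$\max_i\omega_i(Y_n)\le|Y_n(1)|+2\sum_{j\ge0}2^{j\wedge J}d_j .$$
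The function $\Delta_x$ is unimodal, so its total variation is at most $2U(x)$. Thus $\int(\Delta_x(s+x)-\Delta_x(s))^2ds\le2xU(x)^2$. The maximal inequality gives
$$\|d_j\|_{L^4}\le C2^{-j}\sqrt{(j+1)w_j/n}+C(j+1)2^{-\rho_0j}/n .$$
Now $w_j\asymp2^{(1-2\rho_0)j}$ decays geometrically, and $2^J\le C\sqrt n$. Summation over $j$ gives the bound $Cn^{-1/2}$. □

## 4 Lower bounds

For a Lipschitz function $h$ on $[0,1]$ with $h(0)=0$, extended by zero to the left, put
$$\mathcal Dh(t)=|h(t)|+\int_0^1\frac{|h(t)-h(t-s)|}{s\,\Lambda(s)}\,ds .$$
By (15) this is a continuous function. If $\Lambda(s)=s^{\rho_0}$, it majorizes a fractional derivative of order $\rho_0$. We write KL for the Kullback–Leibler divergence.

**Proposition 2** *If $b,b+h\in\mathcal B$ and $h=0$ on $[0,T_0/2]$, then*
$$\mathrm{KL}(P_{b+h},P_b)\le C\int_0^1(\mathcal Dh(t))^2\,dt .$$

*Proof* Let $\varepsilon_k=f_k(b+h)-f_k(b)$. This vanishes for $t_k<T_0/2$. For the other $k$, and $i=\lfloor NT_0/4\rfloor$,
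$$\frac d{d\theta}f_k(b+\theta h)=\sum_{i<j<k}(h_j-h_k)\frac{\partial f_k}{\partial b_j}+h_k\sum_{i<j\le k}\frac{\partial f_k}{\partial b_j}.$$
By (9), $\partial f_k/\partial b_j=q_j(a_{j,k-j-1}-a_{j,k-j})$ for $j<k$. For $j>i$ we have $q_j\le CZ\delta$. Parts 1 and 4 of Lemma 4 give
$$|\varepsilon_k|\le C\delta\Big(|h_k|+\sum_{1\le m<k}|h_k-h_{k-m}|\frac{Za_m}m\Big).$$
By (4) and Lemma 2,
$$Za_m\le 2/U^\delta(t_{m-1})\qquad\text{and}\qquad Za_m\le CU_NA_m/m\le Ct_m^{c_0-1}.$$
Since $h$ is Lipschitz, the second bound shows that the terms with $t_m\le\eta$ contribute at most $C\eta^{c_0}$ to the sum, for any $\eta>0$. For the other terms use the first bound and Lemma 5. Letting $\delta\to0$ and then $\eta\to0$, we obtain
$$|\varepsilon_k|\le C\delta\,(\mathcal Dh(t_k)+o(1))\quad\text{uniformly in }k .$$

By part 3 of Lemma 4, the chi-square divergence between the two laws of $\tau^\delta$ is at most
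$$\frac C\delta\sum_k\varepsilon_k^2+C\Big(\sum_k|\varepsilon_k|\Big)^2\le C\int_0^1(\mathcal Dh)^2+o(1).$$
It dominates the KL divergence between the laws of $\tau^\delta\wedge1$. The claim follows from (8), because KL is jointly lower semicontinuous under weak convergence. □

**Theorem 2** *Assume (A). Let $b\in\mathcal B$ and fix $0<\eta\le L-\|b\|_{C^\beta}$. Let $\mathcal N$ be the set of boundaries $b+h$ with $h\in C^\infty[0,1]$, $h=0$ on $[0,T_0/2]$ and $\|h\|_{C^\beta}\le\eta$. There is $c>0$ such that, for all large $n$, every estimator $b_n^*$ based on $\tau_1\wedge1,\dots,\tau_n\wedge1$ satisfies the following.*

1. *For every $t\in K$, $\ \sup_{\tilde b\in\mathcal N}P_{\tilde b}\big(|b_n^*(t)-\tilde b(t)|\ge cr_n\big)\ge1/4$.*
2. *If (B) holds, $\ \sup_{\tilde b\in\mathcal N}P_{\tilde b}\big(\sup_K|b_n^*-\tilde b|\ge c\bar r_n\big)\ge1/4$.*

*Together with Theorem 1, this shows that $r_n$ and, under (B), $\bar r_n$ are the minimax rates over $\mathcal B$.*

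*Proof* We superpose bumps of many widths, with weights $w_j$. Let $\varphi$ be smooth with support in $[-1,1]$, $0\le\varphi\le1$ and $\varphi(0)=1$. For $t\in K$ put $\varphi_j(s)=\varphi(2^j(s-t))$, and let $x=2^{-j}\le T_0/2$. By (15), for all $s$,
$$\mathcal D\varphi_j(s)\le1+C\int_0^1\frac{1\wedge(y/x)}{y\,\Lambda(y)}\,dy\le\frac C{\Lambda(x)}.$$
If $|s-t|>2x$, only an interval of length $2x$ contributes to the integral defining $\mathcal D\varphi_j(s)$. On that interval the variable of integration is at least $|s-t|/2$. So $\mathcal D\varphi_j(s)\le4x/(|s-t|\Lambda(x))$. Together these bounds give
$$\mathcal D\varphi_j\le Cw_j^{-1/2}\chi_j,\qquad\chi_j(s)=\frac{2^{j/2}}{1+2^j|s-t|}.$$
Direct integration shows that $\int\chi_i\chi_j\le C(1+|i-j|)2^{-|i-j|/2}$. Hence $\|\sum\lambda_j\chi_j\|_2^2\le C\sum\lambda_j^2$ for all real $\lambda_j$.

For $z>0$ and $J_0\le J$ with $2^{-J_0}\le T_0/2$ define
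$$h_t=\frac zW\sum_{j=J_0}^Jw_j\varphi_j,\qquad W=\sum_{j=J_0}^Jw_j .$$
Then $h_t(t)=z$ and $\|h_t\|_{C^\beta}\le Cz2^{\beta J}$. If this bound is at most $\eta$, then $b+h_t\in\mathcal N$, and Proposition 2 gives
$$\mathrm{KL}(P_{b+h_t}^{\otimes n},P_b^{\otimes n})\le Cnz^2/W.\tag{19}$$

1\. Fix $J_0$, and take $2^{-J}\asymp\ell_n$ and $z=\epsilon r_n$. Then $W\asymp V_J\asymp nr_n^2$. For a small fixed $\epsilon$ we have $b+h_t\in\mathcal N$, and the divergence in (19) is at most $C\epsilon^2\le1/2$. By Pinsker's inequality the two sample laws have total variation distance at most $1/2$. Every test between them therefore has an error probability of at least $1/4$. The two boundaries differ by $z$ at $t$, so the claim holds with $c=\epsilon/2$.

2\. For $\rho_0>1/2$ this follows from part 1. Otherwise take $2^{-\beta J}\asymp\bar r_n$, $J_0=\lfloor J/2\rfloor$ and $z=\epsilon\bar r_n$. Again $W\asymp V_J$, so by (18) the divergence in (19) is at most $C\epsilon^2J$.

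Let $t$ run through $m\ge c2^{J/2}$ points of $K$ with spacing $2^{-J_0}$. The corresponding boundaries have mutual uniform distance at least $z$ on $K$. By Fano's inequality (Tsybakov 2009, Sect. 2.7), every rule for choosing among them has maximal error probability at least
$$1-\frac{C\epsilon^2J+\log2}{\log m}.$$
This exceeds $1/4$ for a small fixed $\epsilon$ and large $n$. □

Theorem 1 of Gür and Pötzelberger (2020) concerns each fixed boundary, rather than a supremum over a class. The threshold is the same in that formulation.

**Theorem 3** *Assume (A) and (B). All estimators are based on $\tau_1\wedge1,\dots,\tau_n\wedge1$.*

1. *Let $\rho_0>1/2$. There are estimators $b_n^*$ such that, for every Lipschitz $b$ with $b(0)>0$ and every compact $K\subset(0,1]$,*
$$\sup_K|b_n^*-b|=o\big(\sqrt{\log n/n}\big)\quad\text{a.s.}$$
2. *Let $\rho_0\le1/2$ and $0<\epsilon_n=o(n^{-1/2}\log n)$. For every nondegenerate compact interval $K\subset(0,1]$ and every sequence of estimators $b_n^*$, there is $b\in C^\infty[0,1]$ with $b(0)=1$ for which $\sup_K|b_n^*-b|/\epsilon_n$ does not tend to zero in probability.*

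*Proof* 1. Let $C(L)$ be the constant in part 2 of Theorem 1 for $\beta=1$ and $K=[1/L,1]$. Choose $L_m\to\infty$ so slowly that $C(L_m)\le\sqrt m$ for large $m$. For $2^m\le n<2^{m+1}$ let $b_n^*$ be the estimator with $L=L_m$, computed from the first $2^m$ observations. For fixed $b$, $K$ and $\epsilon>0$, and for large $m$, its uniform error exceeds $\epsilon\sqrt{m2^{-m}}$ with probability at most $\epsilon^{-4}m^{-3/2}$. Apply the Borel–Cantelli lemma.

2\. Let $\mathcal C$ be the set of $b\in C^\infty[0,1]$ with $b=1$ on $[0,T_0/2]$. It is a complete metric space in the $C^\infty$ topology. Put
$$\mathcal C_m=\{b\in\mathcal C\mid P_b(\sup_K|b_n^*-b|>\epsilon_n)\le1/5\ \text{ for all }n\ge m\}.$$
By Proposition 2, the map $b\mapsto P_b$ is continuous on $\mathcal C$ in total variation. By Fatou's lemma each $\mathcal C_m$ is therefore closed.

If the claim were false, these sets would cover $\mathcal C$. By Baire's theorem one of them would have an interior point $b$. It would then contain a set $\mathcal N$ as in Theorem 2, for some $\beta$, $L$ and $\eta$. This contradicts part 2 of that theorem, because $\epsilon_n=o(\bar r_n)$ for every $\beta$. □

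**Remark** Brownian motion has $\rho_0=1/2$. On $[0,1/2]$ the estimator of Gür and Pötzelberger (2020) depends only on the exit times before $1$, as soon as one exit falls into $(1/2,1)$. Part 2 with $K=[1/4,1/2]$ therefore shows that their Theorem 1 fails for some smooth boundary. Their proof bounds the error of the boundary by a constant multiple of the error in the Volterra equation. For sampling noise this omits the half derivative that appears in their own Abel equation.

**Examples**

1. For a strictly stable process of index $\alpha\in(1,2)$, $\rho(t)$ is a constant $\rho_0\in[1-1/\alpha,1/\alpha]$. It exceeds $1/2$ exactly when negative jumps have the larger intensity (Bertoin 1996, Chap. VIII). So any negative skewness allows uniform estimation of a Lipschitz boundary on $K$ at rate $n^{-1/2}$. Any positive skewness forces a polynomially slower rate. An added drift changes $\rho(t)$ by $O(t^\gamma)$ and does not affect the rates.

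2. Every symmetric process satisfying (A) has $\rho\equiv1/2$. Its rates are those of Brownian motion, whatever its index $\alpha$.

3. The same rates hold for every integrable Lévy process with $\sigma^2>0$, whatever its jumps. Indeed, $\rho(t)-\frac12=\frac1\pi\int_0^\infty\operatorname{Im}e^{-t\psi(\xi)}\,d\xi/\xi$ and $|\operatorname{Im}e^{-t\psi}|\le t|\operatorname{Im}\psi|e^{-t\sigma^2\xi^2/2}$. Hence
$$\int_0^1\big|\rho(t)-\tfrac12\big|\frac{dt}t\le C\int_0^\infty|\operatorname{Im}\psi(\xi)|\,(1\wedge\xi^{-2})\frac{d\xi}\xi .$$
The right side is finite, because $|\operatorname{Im}\psi(\xi)|\le C\xi+\int_{|x|\le1}|\xi x-\sin\xi x|\,\nu(dx)$ and $\int_0^\infty|\xi x-\sin\xi x|\,\xi^{-3}d\xi=\pi x^2/4$. So (B) holds with $\rho_0=1/2$.

**Remark and Conclusion** Under (A), the accuracy with which exit times determine a boundary is governed by the sign of the process at small times. The size of its fluctuations enters only the constants. Brownian motion lies exactly at the threshold between the parametric rate and polynomially slower rates.

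The results concern censored samples and times bounded away from zero. They do not identify the minimax constants, and we have not studied the numerical cost of the estimator. The case $\alpha\le1$ is not covered. There a linear drift can change the limit of $\rho(t)$, which suggests that the rate depends on the slope of the unknown boundary.
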